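\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\ETC}{ETC-TPZSG}
\newcommand{\ETCAE}{ETC-TPZSG-AE}
\newcommand{\ETCVE}{ETC-TPZSG-VE}

\title{Elimination in Zero-Sum Games with Bandit Feedback:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret analysis of action pair elimination by Y{\i}lmaz and Dimitrakakis for zero-sum games with a unique pure Nash equilibrium. Their main theorem is false as stated: on a $2\times2$ game where it promises Nash regret $O(\log^2T)$ after $T$ steps, their algorithm incurs $\Omega(T/\log T)$. The cause is that eliminated pairs are still used in comparisons but are no longer sampled. We give short proofs of two corrected versions. The first keeps their algorithm, gaps and constants, and counts only plays backed by up-to-date comparisons. It needs one tail bound and one geometric sum. The second counts all plays and changes the elimination rule. It attains their announced Nash regret $O(\log(T\Delta^2)/\Delta)$, where $\Delta$ is the smallest of their gaps. We also show that no algorithm satisfies their pair-by-pair bound for the absolute Nash regret.
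\end{abstract}

\section{Introduction}
In a two-player zero-sum game (TPZSG) with bandit feedback, the payoff matrix is unknown and each step reveals one noisy entry. Y{\i}lmaz and Dimitrakakis \cite{yd} consider a learner who chooses the actions of both players and wants to settle on the pure Nash equilibrium (NE). Their main result \cite[Theorem 2]{yd} bounds the Nash regret of an Explore-Then-Commit (ETC) algorithm with adaptive elimination, and they summarize it as the rate $O(\log(T\Delta^2)/\Delta)$.

Their proof estimates the two players' deviations separately and merges the estimates through auxiliary inequalities. It then treats four cases, according to which pairs are eliminated and when. Most of this work can be avoided. However, the proof also multiplies upper bounds by gaps that may be negative, and it credits eliminated pairs with samples that were never drawn. Both errors affect the statement. \emph{We therefore do not prove the theorem as printed. We refute it and prove corrected versions.}

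\paragraph{Contributions.} When the two equilibrium inequalities for a pair are added, the pair's own entry cancels and a single comparison remains. This gives the ETC bound of \cite{yd}, with corrected signs and a fourfold larger exponent (Section~\ref{sec:etc}). It also gives their elimination bound for all plays at which their sampling assumption holds, with no need to ask whether the equilibrium has survived (Theorem~\ref{thm:fresh}). The remaining plays can cause almost linear regret (Theorem~\ref{thm:counter}), and no change of algorithm restores the sign-corrected bound with the same gaps (Theorem~\ref{thm:lower}).

The announced rate can nevertheless be reached with no extra assumption. In Section~\ref{sec:ve} we stop sampling a pair only when its payoff is clearly above or below the value of the game. One invariant and one geometric sum then give $O(\log(T\Delta^2)/\Delta)$, even when every deviation from the value is counted in absolute terms (Theorem~\ref{thm:ve} and Corollary~\ref{cor:rate}).

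\section{Related Work}
Elimination for multi-armed bandits was analyzed in \cite{evendar}, and \cite{ls} gives a textbook treatment of ETC. The closest ancestor of both \cite{yd} and this paper is the work of Auer and Ortner \cite{ao}. We take from it the halving schedule, the confidence levels that produce $\log(T\Delta^2)$, the threshold $\lambda$, and the idea of charging a wrong elimination to an arm that is still active.

Identifying a maximin action or a pure NE from noisy entries is studied in \cite{gkk,zhou,maiti}, and the first two papers include racing algorithms. These works bound sample complexity. In the noiseless setting, \cite{dallant} discards rows and columns by comparing their entries with bounds on the saddle value. Our elimination rule is a noisy relative of that idea.

Regret in matrix games with observed actions was studied in \cite{odonoghue}. For a strict pure NE, \cite{ito25} proves logarithmic regret for Tsallis-INF in self-play, in terms of the losses from unilateral deviations. Against an arbitrary opponent, \cite{ito26} gives an optimistic maximin algorithm whose logarithmic bound depends on how far each entry lies below the value. Both kinds of gap can be much smaller than the $\Delta$ used here, so neither bound implies the rate claimed in \cite{yd}. The follow-up \cite{akash} treats fairness constraints and obtains an inverse-square dependence on a known gap. We know of no other proof or correction of the main theorem of \cite{yd}.

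\section{Preliminaries}
We keep the setting of \cite{yd} and most of its notation. The only outside results we use are the textbook facts in Appendix~\ref{app:facts}.

\subsection{Two-Player Zero-Sum Games}
Let $A$ be a real matrix indexed by $S_A=S_x\times S_y$, with $N=|S_A|\ge2$. The row player maximizes and the column player minimizes.

\begin{definition}
For $\varepsilon\ge0$, a pair $(i,j)$ is an $\varepsilon$-NE of a matrix $B$ if
\[
B(i',j)-\varepsilon\le B(i,j)\le B(i,j')+\varepsilon\qquad\text{for all }i'\in S_x,\ j'\in S_y .
\]
A pure NE is a $0$-NE.
\end{definition}

As in \cite{yd}, the matrix $A$ has exactly one pure NE $(i^*,j^*)$. Its value is $v=A(i^*,j^*)$, and all other pairs are called suboptimal.

\subsection{Games with Bandit Feedback}
The learner plays one pair at each of $T\ge\max\{N,3\}$ steps. Every pair $(i,j)$ has an iid sequence of payoffs with mean $A(i,j)$ and $\sigma$-subgaussian noise, and its $n$th play reveals the $n$th term. The sequences are independent. We write $\hat A^{(n)}(i,j)$ for the average of the first $n$ terms, whether or not they are ever revealed, and $n_{ij,T}$ for the total number of plays of $(i,j)$.

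\subsection{Gap Notions}
The gaps of \cite{yd} are
\begin{equation}\label{eq:gaps}
\Delta_{ij}=\max_{i'}A(i',j)-\min_{j'}A(i,j'),\qquad \Delta^*_{ij}=v-A(i,j).
\end{equation}
There, $\Delta_{ij}$ is written as the sum of the two players' best gains from deviating. Cancelling $A(i,j)$ in that sum gives the usual duality gap above. Fix pairs $(i_1,j)$ and $(i,j_1)$ that attain the maximum and the minimum, and call them the \emph{witnesses} of $(i,j)$. Both $A(i,j)$ and $v$ lie between the payoffs of the witnesses, so $|\Delta^*_{ij}|\le\Delta_{ij}$. A suboptimal pair has $\Delta_{ij}>0$, so its witnesses are distinct. Let $\Delta$ be the least $\Delta_{ij}$ over suboptimal pairs.

\begin{lemma}\label{lem:witness}
Let $(i,j)$ be suboptimal and $0\le2\varepsilon\le\Delta_{ij}$. Outside an event of probability at most
\[
\exp\left(-\frac{n(\Delta_{ij}-2\varepsilon)^2}{4\sigma^2}\right),
\]
the pair $(i,j)$ is not an $\varepsilon$-NE of any matrix that agrees with $\hat A^{(n)}$ at its two witnesses.
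\end{lemma}
\begin{proof}
Being such an $\varepsilon$-NE forces $\hat A^{(n)}(i_1,j)-\hat A^{(n)}(i,j_1)\le2\varepsilon$. This difference has mean $\Delta_{ij}$ and $\sigma\sqrt{2/n}$-subgaussian noise, so \eqref{eq:tail} applies.
\end{proof}

\subsection{Regret Notions}
\begin{definition}
The Nash regret, the absolute Nash regret and the external regret are, respectively,
\[
R^*_T=\sum_{i,j}\Delta^*_{ij}\,\E[n_{ij,T}],\qquad
\bar R_T=\sum_{i,j}|\Delta^*_{ij}|\,\E[n_{ij,T}],\qquad
R_T=\sum_{i,j}\Delta_{ij}\,\E[n_{ij,T}].
\]
\end{definition}
Thus $|R_T^*|\le\bar R_T\le R_T$. The first and third formulas are those analyzed in \cite{yd}, whose experiments use absolute differences. Note that $R_T$ lets the best responses change at every step, so it can exceed the regret against fixed actions.

All our elimination bounds are expressed through
\[
F(y)=y\left(3+\ln\frac Ty\right).
\]
This function increases on $(0,e^2T]$, tends to $0$ as $y\to0$, and satisfies $F(T/e)>T$. A maximum over the empty set is $0$.

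\section{\ETC{} Algorithm}\label{sec:etc}
The first algorithm of \cite{yd} plays every pair $k$ times and then commits to a pure NE of $\hat A^{(k)}$. If there is none, it prescribes no further play, and we follow \cite{yd} in counting none.

\begin{theorem}\label{thm:etc}
If $1\le Nk\le T$, then \ETC{} satisfies
\[
\bar R_T\le k\sum_{i,j}|\Delta^*_{ij}|+(T-Nk)\sum_{i,j}|\Delta^*_{ij}|\exp\left(-\frac{k\Delta_{ij}^2}{4\sigma^2}\right).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:witness} with $n=k$ and $\varepsilon=0$ bounds the probability of committing to a suboptimal $(i,j)$.
\end{proof}

The bound in \cite[Theorem 1]{yd} has $16\sigma^2$ in place of $4\sigma^2$ and has no absolute values. The signed version fails for the noiseless game $A=(0\ \ 4)$ when $T>2k$: there $R^*_T=-4k$, and the claimed bound is strictly smaller.

\section{\ETCAE{} Algorithm}\label{sec:ae}
The elimination algorithm of \cite{yd} is restated as Algorithm~\ref{alg:ae}. Its rounds are $t=0,\dots,M$, where $M=\lfloor\frac12\log_2(T/e)\rfloor$. After substituting its gap schedule $4\sigma2^{-t}$, its parameters are
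\[
L_t=\ln(T/4^t)\ge1,\qquad k_t=\lceil4^tL_t\rceil,\qquad \varepsilon_t=2\sigma\sqrt{L_t/k_t}\le2\sigma2^{-t}.
\]
Put $K_t=k_0+\dots+k_t$. Two situations are left open in \cite{yd}. If several pairs survive round $M$, we allow any of them to be played. If no pair survives, the run ends. Neither occurs in our counterexamples.

\begin{algorithm}[ht]
\caption{\ETCAE{} \cite{yd}}\label{alg:ae}
\begin{algorithmic}[1]
\State $S\gets S_A$ \Comment{the run stops after $T$ plays}
\For{$t=0,\dots,M$}
\State If $|S|=1$, play the remaining pair until step $T$
\State Play each pair in $S$ another $k_t$ times and update the matrix $\hat A$ of averages
\State Remove from $S$ every pair that is not an $\varepsilon_t$-NE of $\hat A$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\lambda\ge4\sigma\sqrt{e/T}$, let $S_{A_1}=\{(i,j):\Delta_{ij}>\lambda\}$ and $S_{A_2}=\{(i,j):0<\Delta_{ij}\le\lambda\}$. Theorems 2 and 3 of \cite{yd} claim that
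\begin{align}
R^*_T&\le\sum_{S_{A_1}}\Delta^*_{ij}\left(1+F\Big(\frac{256\sigma^2}{\Delta_{ij}^2}\Big)\right)+\sum_{S_{A_2}}\Delta^*_{ij}\frac{512\sigma^2}{\lambda^2}+T\max_{S_{A_2}}\Delta^*_{ij},\label{eq:ydN}\\
R_T&\le\sum_{S_{A_1}}\Delta_{ij}\left(1+F\Big(\frac{256\sigma^2}{\Delta_{ij}^2}\Big)\right)+\sum_{S_{A_2}}\frac{512\sigma^2}{\lambda}+\lambda T.\label{eq:ydE}
\end{align}
The proof there applies a tail bound for $k_t$ samples to both witnesses in round $t$, although a witness may have been removed long before. We give a name to the plays for which the witnesses have kept up.

\begin{definition}
A play of a suboptimal pair is \emph{fresh} if, for every $t\le M$ such that the pair has already been played at least $K_t$ times, so have both of its witnesses.
\end{definition}

\begin{theorem}\label{thm:fresh}
In Algorithm~\ref{alg:ae}, the expected number of fresh plays of $(i,j)\in S_{A_1}$ is at most $F(y_{ij})$, where $y_{ij}=\max\{1,256\sigma^2/\Delta_{ij}^2\}$. Hence, if a play of $(i,j)$ costs $w_{ij}\ge0$, the expected cost of all fresh plays is at most
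\[
\sum_{S_{A_1}}w_{ij}F(y_{ij})+T\max_{S_{A_2}}w_{ij}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Take the first $t$ with $6\sigma2^{-t}\le\Delta_{ij}$. By Lemma~\ref{lem:witness}, a fresh play after round $t$ has probability at most $4^t/T$. The expected count is thus at most $K_t+4^t\le F(y_{ij})$. The full proof is in Appendix~\ref{app:fresh}.
\end{proof}

Suppose that all gaps are at most $16\sigma$. For fresh plays, the choice $w_{ij}=|\Delta^*_{ij}|$ then gives \eqref{eq:ydN} with absolute values, and $w_{ij}=\Delta_{ij}$ gives \eqref{eq:ydE}. The middle sums are not needed. For larger gaps the maximum in $y_{ij}$ cannot be dropped, since round $0$ plays every pair $\lceil\ln T\rceil$ times. The next result shows that the other two corrections are also necessary.

\begin{theorem}\label{thm:counter}
Run Algorithm~\ref{alg:ae} with $\sigma=1$, let $\lambda=4\sqrt{e/T}$, and let $T$ be sufficiently large.
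\begin{enumerate}
\item[(a)] Inequality \eqref{eq:ydN} fails for the noiseless game $(0\ \ 4)$, where every suboptimal play is fresh.
\item[(b)] There is a $2\times2$ game, depending on $T$ and with entries in $[-1,4]$, for which $R^*_T\ge T/(17\ln T)$. For this game the right side of \eqref{eq:ydN} is $O(\ln^2T)$, even with absolute values, and the right side of \eqref{eq:ydE} is $O(\sqrt T)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
In (a) the only nonzero Nash gap is negative. In (b) a pair in the equilibrium row is removed in round $0$. With constant probability its frozen estimate is too low, and it later eliminates the equilibrium. See Appendix~\ref{app:counter}.
\end{proof}

One might hope to save the bounds by reading the algorithm differently or by replacing it. The obstacle is that a pair with a large gap can be the only cheap source of evidence against a pair with a small gap.

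\begin{theorem}\label{thm:lower}
For $0<u\le1/2$, consider the two games
\[
A^\pm=\begin{pmatrix}0&1\\ \pm u^{3/2}&\pm u\end{pmatrix}
\]
with standard Gaussian noise, and mark their regrets by the same signs. Every algorithm satisfies
\begin{equation}\label{eq:lower}
\bar R^-_T+\bar R^+_T\ge\frac{u^{3/2}T}{4}\exp\left(-2\min\{u\bar R^-_T,\ u^2R^-_T\}\right).
\end{equation}
Consequently, no algorithm satisfies \eqref{eq:ydE} for all $2\times2$ games and horizons. The same holds for \eqref{eq:ydN} with $\bar R_T$ and $|\Delta^*_{ij}|$ in place of $R_T^*$ and $\Delta^*_{ij}$. Multiplying the bounds by a universal constant does not help.
\end{theorem}
\begin{proof}[Proof Sketch]
The games have different equilibria and differ only in the second row. In $A^-$, the regret bounds the information gained from that row. See Appendix~\ref{app:lower}.
\end{proof}

\section{\ETCVE{} Algorithm}\label{sec:ve}
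To locate the equilibrium, it is enough to know which entries lie above $v$ and which lie below. Algorithm~\ref{alg:ve}, which we call value elimination (VE), samples a pair until its side is clear. It then replaces the estimate by $+\infty$ or $-\infty$, so that no outdated number is used again. A pair is a \emph{candidate} if its row contains no $-\infty$ and its column contains no $+\infty$. For integers $t$, possibly negative, put
\[
h_t=\lceil F(4^t)\rceil,\qquad r_t=\sqrt2\,\sigma2^{-t}.
\]

\begin{algorithm}[ht]
\caption{\ETCVE{}}\label{alg:ve}
\begin{algorithmic}[1]
\State Play every pair once and store the payoffs in $\hat A$ \Comment{the run stops after $T$ plays}
\State Choose an integer $t<0$ with $h_t=1$ and $2r_t\ge\max\hat A-\min\hat A$
\Repeat
\State Bring each pair with a finite entry to $h_t$ plays, and set its entry to its average\label{line:sample}
\State $\hat v\gets\max_i\min_j\hat A(i,j)$
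\State Set entries above $\hat v+2r_t$ to $+\infty$ and entries below $\hat v-2r_t$ to $-\infty$\label{line:mark}
\State $t\gets t+1$
\Until{there is exactly one candidate}
\State Play the candidate until step $T$
\end{algorithmic}
\end{algorithm}

The algorithm is defined on every run. Line~\ref{line:mark} never raises a row minimum to $+\infty$ and never puts $-\infty$ in a maximin row. So $\hat v$ stays finite, and some pair is always available. The horizon is reached at the latest in the first round with $4^t\ge T/e$.

In view of Theorem~\ref{thm:lower}, some of the gaps must be reduced. We use
\[
G_{ij}=\max\{|\Delta^*_{ij}|,\Delta\}.
\]
Every suboptimal pair has $\Delta\le G_{ij}\le\Delta_{ij}$. In particular, the smallest gap is unchanged.

\begin{theorem}\label{thm:ve}
For every $\lambda\ge4\sigma\sqrt{e/T}$, Algorithm~\ref{alg:ve} satisfies
\[
|R^*_T|\le\bar R_T\le\sum_{G_{ij}>\lambda}|\Delta^*_{ij}|\left(1+F\Big(\frac{128\sigma^2}{G_{ij}^2}\Big)\right)+\sum_{i,j}\frac{26\sigma^2}{\max\{G_{ij},\lambda\}}+T\max_{G_{ij}\le\lambda}|\Delta^*_{ij}|.
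\]
\end{theorem}
\begin{proof}[Proof Sketch]
Up to the first round with an inaccurate estimate, round $t$ involves only pairs with $G_{ij}\le8r_t$. This one fact bounds the exploration of each pair, the cost of every step after an error, and the rounds in which a given pair can cause the first error. The full proof is in Appendix~\ref{app:ve}.
\end{proof}

\begin{corollary}\label{cor:rate}
For Algorithm~\ref{alg:ve}, $\bar R_T$ is at most the right side of \eqref{eq:ydE} with $G_{ij}$ in place of $\Delta_{ij}$ for each suboptimal pair. Moreover, if $T\ge128\sigma^2/\Delta^2$, then
\begin{align}
|R_T^*|\le\bar R_T&\le\sum_{i,j}|\Delta^*_{ij}|+\frac{N\sigma^2}{\Delta}\left(410+128\ln\frac{\Delta^2T}{128\sigma^2}\right),\label{eq:rateN}\\
R_T&\le N\max_{i,j}\Delta_{ij}\left(1+\frac{\sigma^2}{\Delta^2}\Big(402+128\ln\frac{\Delta^2T}{128\sigma^2}\Big)\right).\label{eq:rateE}
\end{align}
\end{corollary}

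Inequality \eqref{eq:rateN} is the rate announced in \cite{yd}. Both powers of $\Delta$ are optimal. Indeed, $A^-$ has $\Delta=u$. By \eqref{eq:lower}, an algorithm with $\bar R^\pm_T=O(\ln T)$ must have $\bar R^-_T\ge(1-o(1))\ln T/(2\Delta)$ and $R^-_T\ge(1-o(1))\ln T/(2\Delta^2)$.

\section{Discussion}
A pair that cannot be the equilibrium may still be needed to rule out another pair. This is where the analysis of \cite{yd} breaks down. While the witnesses are still sampled, their bound follows from a single comparison. When elimination is based on the value of the game, their Nash regret rate holds for all plays.

We have not analyzed the non-uniform exploration variant of \cite{yd}, whose proof relies on the same two faulty steps. We have also not optimized the dependence on $N$. The results of \cite{maiti,ito25} suggest asking whether the number of rows plus columns can replace it in the leading term of \eqref{eq:rateN}.

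\appendix

\section{Useful Properties}\label{app:facts}
We use two standard facts. First, a centered $s$-subgaussian variable $X$ satisfies
\begin{equation}\label{eq:tail}
\Prob(X\ge x)\le e^{-x^2/(2s^2)}\qquad(x\ge0).
\end{equation}
Scaling $X$ by $c$ multiplies $s$ by $|c|$, and the squared parameters add over independent sums \cite[Theorem 5.3 and Lemma 5.4]{ls}.

The second fact is needed only for Theorem~\ref{thm:lower}. Run one algorithm for $T$ steps on games $A^-$ and $A^+$ with standard Gaussian noise. The Bretagnolle--Huber inequality and the divergence decomposition \cite[Theorem 14.2 and Lemma 15.1]{ls} give, for every event $E$ determined by the run,
\begin{equation}\label{eq:bh}
\Prob^-(E)+\Prob^+(E^c)\ge\tfrac12e^{-D},\qquad D=\tfrac12\sum_{i,j}\big(A^+(i,j)-A^-(i,j)\big)^2\,\E^-[n_{ij,T}].
\end{equation}

In all proofs below we rescale the payoffs so that $\sigma=1$.

\section{Proof of Theorem \ref{thm:fresh}}\label{app:fresh}
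Fix $(i,j)\in S_{A_1}$. Let $t\ge0$ be the least integer with $2^t\Delta_{ij}\ge6$, and put $x=4^t$. Then $x\le y_{ij}\le16T/e<e^2T$. If $t>M$, then $x>T/e$, so $F(y_{ij})>T$ and there is nothing to prove. Assume $t\le M$.

Suppose that $(i,j)$ has a fresh play after its first $K_t$ plays. Its two witnesses then have at least $K_t$ plays each. A commitment before round $t$'s exploration would let only one pair reach that count. So both witnesses were explored in round $t$, and $(i,j)$ passed that round's test. Since $3\varepsilon_t\le\Delta_{ij}$, Lemma~\ref{lem:witness} with $n=K_t\ge k_t$ bounds the probability of this by $e^{-k_t\varepsilon_t^2/4}=x/T$. The expected number of fresh plays is therefore at most $K_t+x$.

For $t=0$, this is at most $2+\ln T\le F(1)\le F(y_{ij})$. For $t\ge1$, minimality gives $x<144/\Delta_{ij}^2$, so $\frac43x\le y_{ij}$. Using $t+1\le x$, $\sum_{d\ge0}d4^{-d}=\frac49$ and $\frac49\ln4<\frac23$, we get
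\[
K_t+x\le2x+x\sum_{d\ge0}4^{-d}(L_t+d\ln4)\le\tfrac43x(L_t+2)\le F(\tfrac43x)\le F(y_{ij}).
\]
The cost bound follows because the pairs in $S_{A_2}$ are played at most $T$ times in total.
\bbox

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
(a) The pair $(1,2)$ is removed in round $0$, because $\varepsilon_0\le2$. Hence $R^*_T=-4\lceil\ln T\rceil$. The right side of \eqref{eq:ydN} is $-4(1+F(16))=-64\ln T+O(1)$, which is smaller.

(b) Put $k=k_0=\lceil\ln T\rceil$ and $\delta=1/(4k)$, and let
\[
A=\begin{pmatrix}0&\delta\\-\delta&4\end{pmatrix}.
\]
The pair $(1,2)$ pays $\delta\pm1$ with equal probabilities, and the other pairs are noiseless. The unique pure NE is $(1,1)$. The gaps are $\Delta_{21}=\delta$, $\Delta_{12}=4$ and $\Delta_{22}=4+\delta$. They all exceed $\lambda$ for large $T$, which gives the stated sizes of the two bounds.

From $4^tL_t\le k_t\le2\cdot4^tL_t$ we obtain $\sqrt2\,2^{-t}\le\varepsilon_t\le2\cdot2^{-t}$, and thus $\varepsilon_t/3<\varepsilon_{t+1}<\varepsilon_t$. After round $0$, the estimate of $(1,2)$ is $Y=\delta+Z/k$, where $Z$ is a sum of $k$ independent signs. Since $|Y|\le5/4<\varepsilon_0\le2$, that round removes exactly the second column. From then on $Y$ is frozen. The pair $(1,1)$ fails the test exactly when $\varepsilon_t<-Y$, and $(2,1)$ fails it exactly when $\varepsilon_t<\delta$. One of these happens in a round with $4^t=O(\delta^{-2})$, hence before round $M$ and within $O(\ln^3T)$ steps.

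If $Z\ge0$, the algorithm commits to $(1,1)$. If $Z<0$, then $-Y\ge1/k-\delta=3\delta$. The first round with $\varepsilon_t<-Y$ then has $\varepsilon_t>\varepsilon_{t-1}/3\ge\delta$, so the algorithm commits to $(2,1)$. By symmetry and $\Prob(Z=0)\le1/2$, this has probability at least $1/4$. Each pair in the second column is played exactly $k$ times, so
\[
R^*_T\ge\frac\delta4\big(T-O(\ln^3T)\big)-(4+\delta)k=(1-o(1))\frac{T}{16\ln T}.
\]
\bbox

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $\delta=u^{3/2}$. The unique pure NE is $(1,1)$ in $A^-$ and $(2,1)$ in $A^+$. In $A^-$, the pairs $(1,2)$, $(2,1)$, $(2,2)$ have absolute Nash gaps $1,\delta,u$ and gaps $\Delta_{ij}$ equal to $1,u,1+u$. Therefore
\[
D=2\delta^2\,\E^-[n_{21,T}]+2u^2\,\E^-[n_{22,T}]\le2\min\{u\bar R^-_T,\ u^2R^-_T\}.
\]
For $E=\{n_{11,T}\le T/2\}$ we have $\bar R^-_T\ge\frac{\delta T}2\Prob^-(E)$ and $\bar R^+_T\ge\frac{\delta T}2\Prob^+(E^c)$. Now \eqref{eq:bh} gives \eqref{eq:lower}.

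For the consequences, take $\lambda=4\sqrt{e/T}$. Inequality \eqref{eq:ydE} would give $R^\pm_T=O(\sqrt T)$ uniformly in $u$. With $u=T^{-2/7}$, the left side of \eqref{eq:lower} would then be $O(\sqrt T)$ and the right side $(\frac14-o(1))T^{4/7}$, a contradiction.

Next fix $u$ and let $T\to\infty$. The absolute version of \eqref{eq:ydN} would give $\bar R^+_T=O(\ln T)$ and $\bar R^-_T\le(768u^{-1/2}+o(1))\ln T$. Then \eqref{eq:lower} forces $\bar R^-_T\ge(1-o(1))\ln T/(2u)$, a contradiction for small $u$. A constant factor affects neither argument.
\bbox

\section{Proof of Theorem \ref{thm:ve}}\label{app:ve}
Shift the payoffs so that $v=0$. Rounds before the starting index would play nothing and change nothing, so we regard the run as including all of them. A pair is \emph{active} in a round if that round starts with its entry finite. An active pair \emph{errs} in round $t$ if $|\hat A^{(h_t)}(i,j)-A(i,j)|>r_t$. By \eqref{eq:tail}, this has probability at most
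\begin{equation}\label{eq:err}
2e^{-h_t4^{-t}}\le\frac{2e^{-3}4^t}{T}\le\frac{4^t}{10T}.
\end{equation}
Let $\tau$ be the first round with an error, or $\infty$ if there is none. It is well defined because $h_t=1$ and $r_t\to\infty$ as $t\to-\infty$.

\paragraph{The invariant.} We claim that before round $\tau$, an entry is set to $+\infty$ only if its true payoff is positive, and to $-\infty$ only if it is negative. Suppose this holds up to the start of a round $t<\tau$. After line~\ref{line:sample}, all entries in row $i^*$ are at least $-r_t$ and all entries in column $j^*$ are at most $r_t$. Hence $|\hat v|\le r_t$, and each active pair satisfies
\[
|\hat A(i,j)-\hat v-A(i,j)|\le2r_t.
\]
So line~\ref{line:mark} preserves the claim, and every entry that stays finite has $|A(i,j)|\le4r_t$.

In particular, $(i^*,j^*)$ remains a candidate, so a commitment made before any error costs nothing. If round $t+1$ starts, there is a second candidate $(i,j)$. Say $j\ne j^*$; the case $i\ne i^*$ is symmetric. Column $j$ contains no $+\infty$, so $\Delta\le\Delta_{i^*j}=\max_{i'}A(i',j)\le4r_t$. Since $4r_t=8r_{t+1}$, we have shown that
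\begin{equation}\label{eq:inv}
\text{every pair active in a round $t\le\tau$ has }G_{ij}\le8r_t,\text{ that is, }4^t\le128/G_{ij}^2.
\end{equation}

\paragraph{The sum.} Pairs with $G_{ij}\le\lambda$ cost at most the last term of the theorem. Consider the other pairs, for which $128/G_{ij}^2<8T/e<e^2T$. By \eqref{eq:inv}, each is explored at most $1+F(128/G_{ij}^2)$ times through round $\tau$. This gives the first term.

After round $\tau$, only pairs active in that round are played. By \eqref{eq:inv}, they cost at most $8r_\tau T$ in total, and they have all been counted already unless $8r_\tau>\lambda$. Charge this cost to a pair $(i,j)$ that errs in round $\tau$. That pair is active too, so it is charged only if $8r_\tau\ge g_{ij}:=\max\{G_{ij},\lambda\}$. By \eqref{eq:err} and $4^t=128/(8r_t)^2$, its expected charge is at most
\[
\sum_{t:\,8r_t\ge g_{ij}}8r_tT\cdot\frac{4^t}{10T}=\sum_{t:\,8r_t\ge g_{ij}}\frac{12.8}{8r_t}\le\frac{25.6}{g_{ij}}.
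\]
Summing over the pairs gives the middle term.
\bbox

\section{Proof of Corollary \ref{cor:rate}}
In the middle sum of Theorem~\ref{thm:ve}, the term of the equilibrium equals that of a suboptimal pair with $\Delta_{ij}=\Delta$. So it is enough to absorb $52/g_{ij}$ for each suboptimal pair. If $G_{ij}\le\lambda$, the term $512/\lambda$ in \eqref{eq:ydE} does so. Otherwise $y=128/G_{ij}^2\le8T/e$, and
\[
G_{ij}\big(F(2y)-F(y)\big)=G_{ij}\,y\Big(3+\ln\frac{T}{4y}\Big)\ge\frac{128(4-\ln32)}{G_{ij}}>\frac{52}{G_{ij}}.
\]
Together with $|\Delta^*_{ij}|\le G_{ij}$, this proves the first assertion.

Now let $T\ge128/\Delta^2$ and $\lambda=4\sqrt{e/T}<\Delta$. The last term of Theorem~\ref{thm:ve} vanishes, and $g\mapsto gF(128/g^2)$ decreases for $g\ge\Delta$. This gives \eqref{eq:rateN}.

Finally, if $\tau=\infty$, then \eqref{eq:inv} shows that each suboptimal pair is played at most $1+F(128/\Delta^2)$ times. By \eqref{eq:err} and \eqref{eq:inv},
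\[
\Prob(\tau<\infty)\le N\sum_{t:\,4^t\le128/\Delta^2}\frac{4^t}{10T}\le\frac{18N}{\Delta^2T}.
\]
A run costs at most $T\max_{i,j}\Delta_{ij}$, and \eqref{eq:rateE} follows.
\bbox

\end{document}
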